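# How Many Projections Does a Cyclic Query Need? A Trichotomy for Monotone Neuro-Symbolic Plans, and Lower Bounds with Negation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many neuro-symbolic query processors keep vectors of scores, combine them pointwise, and call a neural module to project a vector along a relation. UnRavL uses a constant number of projections to approximate a cyclic query without losing answers. We ask how many are needed to do better in the worst case, for a fixed connected query without constants, on graphs with $n$ entities and with error-free projections.

For monotone processors with real-valued scores we prove a trichotomy in terms of the core of the query. A tree needs $O(1)$ projections. A cyclic core needs $\Theta(n)$ if each of its blocks has a vertex lying on all cycles of that block. Every other core needs between $\Omega(n^2/\log^2 n)$ and $O(n^2)$. The upper bounds give exact answers. Asymptotically below the lower bounds, a processor that never loses an answer returns $n-o(n)$ false positives on some graph.

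For Boolean-valued processors with negation we obtain the same exponents $0$, $1$ and $2$, with one exception. If all offending blocks are subdivisions of $K_4$, our lower bound is $\Omega(n^{3/2})$.

## 1 Introduction

Knowledge graphs are usually incomplete, so query processors for them often include a learned component. A successful design represents a set of entities as a vector of scores, implements the logical connectives pointwise, and follows a relation by calling a neural *projection* (Zhu et al., 2022). A tree-like query then costs one call per edge.

Cucumides et al. (2023) extend this design to cyclic queries. Their method, UnRavL, replaces a query by a tree-like *unraveling*. The unraveling is *safe*: it retains every answer. For queries without constants it is also the tightest safe tree-like query of its depth. As future work, they propose neuro-symbolic methods that answer cyclic queries exactly on complete data.

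Their optimality result compares the unraveling only with other conjunctive trees. The underlying processor can also take unions, negate, reuse intermediate vectors and start from any initial vector. These operations do help: trying every entity as an anchor answers the triangle query exactly with $3n$ projections. It is natural to hope that a few well-chosen initial vectors would remove most false positives, or at least that linearly many projections would suffice for every query.

We show that both hopes fail in the worst case. Our main result is a **classification of queries by the number of projections they require**. It concerns fixed connected queries without constants, assumes error-free projections, and treats all pointwise computation as free. Our **contributions** are the following.

**(1)** For *monotone* processors, the required number of projections is $O(1)$, $\Theta(n)$, or $n^2$ up to a factor $O(\log^2 n)$. The blocks of the query's core determine the case. Scores may have unlimited precision, and any fuzzy disjunction may serve as the aggregation.

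**(2)** For *Boolean-valued* processors with negation, the constant and linear cases consist of the same queries. All other queries need $\Omega(n^{3/2})$ projections. They need $n^{2-o(1)}$ except possibly when every offending block is a subdivision of $K_4$. The smallest nearly quadratic query has three variables.

**(3)** All these lower bounds apply to safe approximations that merely keep the false positives below $(1-\varepsilon)n$, for any fixed $\varepsilon>0$. Apart from the $K_4$ exception, improving on "return every entity" by one percent in the worst case therefore has the same cost exponent as exact evaluation.

## 2 Preliminaries

**Knowledge graphs and queries.** A knowledge graph $\mathcal G$ on a set $\mathcal V$ of $n$ entities is a set of labeled edges $R(a,b)$. We write $R^{-1}(b,a)$ for $R(a,b)$. A query $q(x)$ is a nonempty finite set of atoms $R(y,z)$ over variables, one of which is the target $x$. We write $|q|$ for the number of atoms, $\mathsf{Var}$ for the set of variables, and $k=|\mathsf{Var}|$. An *embedding* is a map $\mathsf{Var}\to\mathcal V$, not necessarily injective, that sends atoms to edges. The *answers* are the images of $x$ under embeddings.

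**Cores and blocks.** Let $H(q)$ be the undirected multigraph on $\mathsf{Var}$ with one edge per atom. Loops and pairs of parallel edges count as cycles. *Throughout, queries have no constants and $H(q)$ is connected.*

A query is a *core* if every homomorphism from it to itself that fixes $x$ is an automorphism. Every query is equivalent to a core (Chandra and Merlin, 1977), so it suffices to classify cores.

Two edges of a multigraph belong to the same *block* if they are equal or lie on a common cycle. We call a block *hard* if no single vertex lies on all of its cycles.

**Projections.** Fix a t-conorm $\oplus$, that is, a commutative, associative and nondecreasing operation on $[0,1]$ with neutral element $0$. Examples are $\max(s,t)$ and $s+t-st$. For a relation or inverse relation $R$ and $\mathbf v\in[0,1]^{\mathcal V}$, the error-free projection is

$$\mathcal P_R(\mathbf v)(b)=\bigoplus_{a\,:\,R(a,b)\in\mathcal G}\mathbf v(a).$$

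On $0/1$ vectors this is the image of a set under $R$. We write $\mathbf 1_a$ for the indicator vector of $a$, $\odot$ for the pointwise product, and $[N]=\{1,\dots,N\}$.

## 3 The cost of improving on unravelings

### 3.1 Plans

A *plan* on $\mathcal V$ computes a finite sequence of vectors $\mathbf v_1,\mathbf v_2,\ldots\in[0,1]^{\mathcal V}$. Each step has one of two forms:

- a *pointwise step* $\mathbf v_t(a)=f_{t,a}(\mathbf v_1(a),\dots,\mathbf v_{t-1}(a))$, where the function may depend on the entity $a$;
- a *projection* $\mathbf v_t=\mathcal P_R(\mathbf v_s)$ with $s<t$.

The plan may depend on $q$ and $\mathcal V$, but not on the edges of $\mathcal G$. It *returns* the entities at which its last vector equals $1$ and *rejects* the rest. Its *cost* is its number of projections. Anchors, arbitrary initial vectors, fuzzy connectives and thresholds are all pointwise steps.

A plan is *monotone* if every $f_{t,a}$ is nondecreasing in each argument. It is *Boolean* if all its vectors are $0/1$-valued on every graph. With error-free projections, UnRavL runs a plan that has both properties and whose cost does not depend on $n$. Adding negation keeps it Boolean. Adding fractional initial vectors instead keeps it monotone.

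A plan is *safe* if it returns all answers on every graph on $\mathcal V$. It is *$\varepsilon$-selective* if it returns at most $(1-\varepsilon)n$ non-answers on every such graph. It is *exact* if it is safe and $1$-selective.

**Example 3.1.** The triangle query $\{R(x,y),S(y,z),U(z,x)\}$ has the exact plan

$$\max_{a\in\mathcal V}\ \mathbf 1_a\odot\mathcal P_U(\mathcal P_S(\mathcal P_R(\mathbf 1_a)))$$

of cost $3n$. Now ask for three people who are linked both as friends and as coworkers:

$$\{\mathtt{Friend}(x,y),\ \mathtt{Friend}(y,z),\ \mathtt{Friend}(z,x),\ \mathtt{Coworker}(x,y),\ \mathtt{Coworker}(y,z),\ \mathtt{Coworker}(z,x)\}.$$

This query is a core, and its only block is hard. Whichever variable we anchor, a cycle remains. Our theorems show that every exact monotone or Boolean plan for it has cost at least $n^{2-o(1)}$. Deleting any one atom brings the cost back to $\Theta(n)$. $\diamond$

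### 3.2 Main results

In both theorems, $q$ is a fixed connected core without constants and $\varepsilon\in(0,1]$ is fixed. Implied constants depend only on $q$ and $\varepsilon$.

**Theorem 3.1 (Monotone plans).** The least cost of a safe, $\varepsilon$-selective, monotone plan for $q$ on $n$ entities is:

- (**Constant**) at most $|q|$, if $H(q)$ is a tree;
- (**Linear**) $\Theta(n)$, if $H(q)$ has a cycle but no hard block;
- (**Nearly quadratic**) $\Omega(n^2/\log^2 n)$ and $O(n^2)$, if $H(q)$ has a hard block.

The upper bounds are attained by exact plans that are both monotone and Boolean.

**Theorem 3.2 (Boolean plans).** The first two cases of Theorem 3.1 also hold for Boolean plans. If $H(q)$ has a hard block, every safe, $\varepsilon$-selective, Boolean plan for $q$ has cost $\Omega(n^{3/2})$. If some hard block is not a subdivision of $K_4$, the cost is at least $n^2/2^{O(\sqrt{\log n})}$.

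Since $\varepsilon$ is arbitrary, safe plans whose cost is asymptotically below the relevant lower bound have $n-o(n)$ false positives on some graph. The lollipop, triangle and square queries of Cucumides et al. (2023) belong to the linear case whenever their cores are cyclic.

Some restriction on pointwise steps is necessary for a superlinear bound. With $O(n)$ projections of anchors, every entity can learn its incident edges. An unrestricted plan can encode everything an entity knows in one real number, and let the entities transmit these numbers one at a time. After $k$ such rounds every entity can decide whether it is an answer, at total cost $O(n)$.

### 3.3 Three obstructions

Let $\Delta_2$ be the triangle with every side doubled, and let $\square_2$ be the four-cycle with two opposite sides doubled.

**Proposition 3.1.** Every hard block has $\Delta_2$ or $\square_2$ as a minor, or is a subdivision of $K_4$.

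Lower bounds pass from a minor to the whole query, so three patterns remain.

For monotone plans, we compare many graphs that each consist of a single match with one dense graph in which the candidate entities have no match. A cheap plan cannot tie its messages to the identities of two matched entities at once. Each message in a typical match can therefore be supplied by unrelated partial matches in the dense graph.

For Boolean plans on $\Delta_2$ and $\square_2$, we write the relation on a doubled side as the intersection of two dense relations. A projection along either one conveys only polylogarithmically many bits in total. Safely rejecting many entities requires nearly $n^2$ bits.

Appendix A proves the upper bounds, and Appendix B proves Proposition 3.1 and the reduction to minors. Appendices C, D and E prove the lower bounds.

## 4 Related work

**Neuro-symbolic query answering.** Plans abstract the processors of Zhu et al. (2022) and Cucumides et al. (2023). The FIT algorithm of Yin et al. (2024) breaks cycles by enumerating the values of a variable, and is exact for a perfect link predictor. This is a form of cutset conditioning (Dechter, 1990), and our linear upper bound applies it block by block. We are not aware of earlier lower bounds that identify the queries for which linear cost is achievable.

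**Approximation of conjunctive queries.** Barceló et al. (2020) study optimal overapproximations within classes of bounded width, ordered by containment. Those approximations are single conjunctive queries that do not depend on the data. Our lower bounds allow the approximation to grow with $n$ and to name individual entities.

**Communication lower bounds.** The closest lower bounds concern distributed subgraph detection, and Loukas (2020) transferred bounds of this kind to graph neural networks. Drucker et al. (2014) prove nearly linear round bounds in a broadcast model. Fischer et al. (2018) construct, for each $j$, a pattern that needs $n^{2-1/j}$ rounds in the CONGEST model, up to a logarithmic factor. In that model no fixed pattern reaches exponent $2$ (Eden et al., 2019).

Boolean plans are closer to the weaker beeping model (Cornejo and Kuhn, 2010), with one channel per relation. We use the loss of information in aggregation to reach exponent $2$ with a fixed three-variable query. Our monotone bound also needs no limit on message length.

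**Origin of the techniques.** The passage through cores and minors follows Grohe (2007). Appendix D adapts the sunflower and random-coloring method of Razborov (1985) and Alon and Boppana (1987). Pudlák (1997) and Haken and Cook (1999) showed that monotone lower bounds can survive real-valued gates.

Our $K_4$ instance is a grid version of the thin-cut idea of Czumaj and Konrad (2018). For $\Delta_2$, we follow Drucker et al. (2014) in embedding three-party disjointness into the graphs of Ruzsa and Szemerédi (1978). We bound its cost by the discrepancy method of Babai et al. (1992), in the manner of Rao and Yehudayoff (2015). That random graphs have few unions of neighborhoods is known from the study of Boolean-width (Adler et al., 2010).

## 5 Conclusions

For a connected cyclic core without constants, no safe monotone or Boolean plan of sublinear cost has a substantially better worst-case number of false positives than an unraveling. Exact evaluation at linear cost is possible precisely when no block is hard.

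One exponent remains undetermined. For Boolean plans, when hard blocks exist and all are subdivisions of $K_4$, we have only shown that it lies between $3/2$ and $2$. Our hard graphs are also dense, so better guarantees may hold on sparse data. Finally, a trained network that mixes several relations within one call, or that uses non-monotone real features, is not a single projection in our sense.

## A Details of the upper bounds

All three plans below are exact, monotone and Boolean.

▷ *Trees.* Bottom-up evaluation, with the all-ones vector at the leaves, uses one projection per atom.

▷ *No hard block.* The *top* of a block is its vertex closest to $x$. We process the blocks from the leaves of the block tree towards $x$. For each block we compute the set of values of its top that extend to an embedding of the block and everything below it.

Consider a block $B$ with top $y_0$. For each other variable $y$ of $B$, let $\mathbf s_y$ be the product of the vectors already computed for blocks with top $y$. An empty product is the all-ones vector, which we also use for $\mathbf s_{y_0}$.

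Choose a vertex $z$ of $B$ that lies on all its cycles, and replace $z$ by a separate leaf for each edge end at $z$. The result is a tree. This is clear for a loop or a bridge, and otherwise $B-z$ is connected and acyclic. Root this tree at $y_0$, or at one of its copies if $z=y_0$.

For each entity $a$, evaluate the tree bottom-up. Multiply by $\mathbf s_y$ at each $y\ne z$ and by $\mathbf 1_a\odot\mathbf s_z$ at each copy of $z$. This finds exactly the embeddings with $z\mapsto a$, so the maximum over $a$ is the vector of $B$. The output is the product of the vectors of the blocks with top $x$. The cost is at most $n|q|$.

▷ *All queries.* For each relation $R$ of $q$ and each pair $(a,b)$ of entities, compute $\mathbf 1_b\odot\mathcal P_R(\mathbf 1_a)$. Then, $k$ times, replace this vector by the maximum of itself and its projections along all relations of $q$ and their inverses.

The resulting value at $c$ is $1$ exactly when $R(a,b)$ is an edge and $b$ is within distance $k$ of $c$ along these relations. An embedding with $x\mapsto c$ uses only such edges. A final monotone pointwise step therefore decides whether $c$ is an answer. The cost is $O(n^2)$. $\square$

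## B Reduction to small patterns

### B.1 Proof of Proposition 3.1

A hard block $B$ is loopless and 2-connected, and has at least three vertices. A vertex of degree two thus has two distinct neighbors. Suppressing it gives another hard block, of which $B$ is a subdivision. We may therefore assume that every degree is at least three, counting parallel edges.

▷ *$B$ has two vertex-disjoint cycles.* By Menger's theorem, two disjoint paths join these cycles. This gives a $\square_2$ minor.

▷ *$B$ contains a subdivision $S$ of $K_4$.* If $B=S$ we are done. Otherwise 2-connectivity gives a path that uses no edge of $S$ and meets $S$ exactly in its two distinct ends.

We can contract $S$ to $K_4$ while keeping these ends distinct. If they lie on a common subdivided edge, we retain an edge between them. If not, one of them is interior to a subdivided edge that avoids the other, and it can be moved to either end of that edge.

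We obtain $K_4$ with one edge doubled. Contracting the opposite edge gives $\Delta_2$.

▷ *Neither case applies.* If $B$ has three vertices, each is avoided by some cycle. Then every side is at least doubled, and $B$ contains $\Delta_2$.

Suppose $B$ has at least four vertices. A simple graph of this size without a subdivision of $K_4$ is a spanning subgraph of a 2-tree, a graph built by gluing triangles along edges (Diestel, 2017, Section 7.3). It therefore has two nonadjacent vertices of degree at most two. So $B$ has nonadjacent vertices $u,v$ with at most two neighbors each.

Since their degrees are at least three, each of $u,v$ lies on a cycle of length two. These two cycles intersect, so they join $u$ and $v$ to the same vertex $z$. As $B$ is hard, some cycle avoids $z$. It meets both short cycles, so it contains $u$ and $v$ and has length greater than two. Then $u$ has two neighbors besides $z$, a contradiction. $\square$

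### B.2 From minors to knowledge graphs

Let $M$ be a minor of $H(q)$ that is a single loop, $\Delta_2$, $\square_2$ or $K_4$, and let $W$ be its vertex set. Because $H(q)$ is connected, there is a surjection $\beta:\mathsf{Var}\to W$ and a partition of the atoms into three kinds:

- *tree atoms*, which form a spanning tree of each $\beta^{-1}(w)$;
- *main atoms*, one for each edge of $M$, joining the corresponding parts;
- *spare atoms*, which are all the others.

Orient each edge of $M$ like its main atom, and put $w_0=\beta(x)$.

An *instance* $E$ assigns a relation $E_e\subseteq[N]^2$ to each edge $e$ of $M$. A *solution* is a tuple $\kappa\in[N]^W$ satisfying all these relations. The graph $\mathcal G(E)$ has entity set $\mathsf{Var}\times[N]$. An atom $R(y,z)$ contributes the edges $R((y,i),(z,j))$ for the following pairs $(i,j)$:

- those with $i=j$, if it is a tree atom;
- those in $E_e$, if it is the main atom of $e$;
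- all pairs, if it is a spare atom.

**Lemma B.1.** The entity $(x,i)$ is an answer on $\mathcal G(E)$ if and only if $E$ has a solution with $\kappa_{w_0}=i$.

*Proof.* A solution gives the embedding $y\mapsto(y,\kappa_{\beta(y)})$.

Conversely, let $\mu$ be an embedding with $\mu(x)=(x,i)$. Its first coordinate is a homomorphism from $q$ to itself that fixes $x$, and hence is an automorphism. After precomposing with the inverse automorphism, we may assume $\mu(y)=(y,i_y)$ for all $y$. The tree atoms make $i_y$ constant on each part, and the main atoms show that these constants form a solution. $\square$

For large $n$, let $N$ be the largest square that is divisible by $3$ and satisfies $kN\le\varepsilon n/2$. Then $N=\Theta(n)$. Put $\delta=\varepsilon/4$. We say that a plan *rejects the index $i$* if it rejects $(x,i)$.

**Lemma B.2.** Let $\emptyset\ne X\subseteq[N]$. A safe, $\varepsilon$-selective plan on $n$ entities yields a safe plan on $\mathsf{Var}\times[N]$ of the same cost with the following property. For every instance $E$ without solutions, it rejects at least $\delta|X|$ indices of $X$ on $\mathcal G(E)$. The new plan is monotone, or Boolean, if the original is.

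*Proof.* Define $p:\mathcal V\to\mathsf{Var}\times[N]$ by mapping $kN$ entities bijectively and spreading the remaining *extra* entities evenly over $\{x\}\times X$. Each fiber contains at most $2n/|X|$ extra entities.

Given a graph $\mathcal G'$ on $\mathsf{Var}\times[N]$, let $\mathcal G$ contain $R(a,b)$ exactly when $\mathcal G'$ contains $R(p(a),p(b))$. Then $a$ is an answer on $\mathcal G$ if and only if $p(a)$ is an answer on $\mathcal G'$. Indeed, an embedding can be composed with $p$, or with a section of $p$ passing through $a$.

The new plan simulates the run on $\mathcal G$. Each entity stores the values of its whole fiber, using several vectors. To simulate a projection, it combines the stored values with $\oplus$ in a pointwise step and projects once. The result at an entity is the required value for every member of its fiber. The new plan returns an entity when the original returns its whole fiber. This preserves cost, safety, monotonicity and Boolean values.

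If $\mathcal G'=\mathcal G(E)$ and $E$ has no solution, all extra entities are non-answers. At least $n-kN-(1-\varepsilon)n\ge\varepsilon n/2$ of them are rejected. These occupy at least $\varepsilon|X|/4$ fibers. $\square$

From now on we fix the plan given by Lemma B.2 and denote its cost by $T$. We take $X=[N]$, except in Appendix E.2.

We need two more pieces of notation. A *channel* of a projection along $R$ is a pair $(y,z)$ such that $R(y,z)$ is an atom, where $R$ may be an inverse relation. A projection has at most $|q|$ channels. Different channels into $z$ start at different variables, so they contribute disjoint sets of terms to the aggregate at $(z,j)$.

For $\kappa\in[N]^W$, let $\mathcal G_\kappa$ be the graph whose only edges form one copy of $q$ on the entities $(y,\kappa_{\beta(y)})$. By safety, the plan returns $(x,\kappa_{w_0})$ on $\mathcal G_\kappa$. We denote the vectors of this run by $\mathbf v^\kappa_t$.

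## C The linear lower bound

Suppose $H(q)$ has a cycle. Let $M$ be a loop, whose main atom is any atom on that cycle. The instance $E=\{(i,j):i\ne j\}$ has no solution. Let $\mathbf v_t$ denote the vectors of the run on $\mathcal G(E)$. We show that at most $T$ indices are rejected, which gives $T\ge\delta N=\Omega(n)$.

▷ *Boolean plans.* Consider a projection of $\mathbf v_s$ for which the main atom gives a channel $(y,z)$. Say that it *tests* $i$ if $i$ is the only index with $\mathbf v_s(y,i)=1$. Each projection tests at most one index.

If $i$ is never tested, then adding $(i,i)$ to $E$ changes no vector, by induction on the steps. This addition makes $(x,i)$ an answer. So the plan returns $(x,i)$ on both graphs.

▷ *Monotone plans.* We maintain a set $K\subseteq[N]$, initially $[N]$, such that $\mathbf v_t(y,i)\ge\mathbf v_t^i(y,i)$ for all $i\in K$, all variables $y$, and all steps $t$ so far. Pointwise steps preserve this by monotonicity.

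Consider a projection of $\mathbf v_s$. The edges of $\mathcal G_i$ that come from tree or spare atoms are present in $\mathcal G(E)$, so their terms are dominated. If the main atom gives a channel $(y,z)$ and $K\neq\emptyset$, remove from $K$ an index $i^*$ that maximizes $\mathbf v_s^i(y,i)$. For every remaining $i$, the entity $(z,i)$ receives in $\mathcal G(E)$ the term

$$\mathbf v_s(y,i^*)\ \ge\ \mathbf v_s^{i^*}(y,i^*)\ \ge\ \mathbf v_s^i(y,i).$$

So the invariant persists. At the end $|K|\ge N-T$, and no index of $K$ is rejected. $\square$

## D The nearly quadratic lower bound for monotone plans

Suppose $H(q)$ has a hard block. By Proposition 3.1 we may take $M\in\{\Delta_2,\square_2,K_4\}$.

### D.1 Color templates

**Lemma D.1.** There are a set $C$ of at most four colors, a relation $F_e\subseteq C^2$ for each edge $e$ of $M$, and a set $\Pi_w\subseteq C^W$ for each $w\in W$, such that:

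- (a) No coloring in $C^W$ satisfies all the relations $F_e$.
- (b) For all $w,u\in W$ and $c\in C$, some $\pi\in\Pi_w$ has $\pi_u=c$.
- (c) Let $e$ join $w$ and $w'$, in either direction, and let $\pi\in\Pi_{w'}$ and $u\in W$. Then some $\pi'\in\Pi_w$ has $\pi'_u=\pi_u$, and the colors $\pi'_w$ at $w$ and $\pi_{w'}$ at $w'$ satisfy $F_e$.

Informally, $\Pi_w$ consists of the colorings that look like solutions from $w$.

*Proof.* ▷ *$M=K_4$.* Use three colors and let every $F_e$ be inequality. Let $\Pi_w$ consist of the colorings in which no other vertex has the color of $w$. Properties (a) and (b) are immediate.

For (c) with $u=w$, take any $\pi'\in\Pi_w$ with $\pi'_w=\pi_w$. This color differs from $\pi_{w'}$ because $\pi\in\Pi_{w'}$. If $u\ne w$, choose $\pi'_w\notin\{\pi_u,\pi_{w'}\}$ and give all other vertices the color $\pi_u$.

▷ *$M=\Delta_2$ or $\square_2$.* A color is a pair of bits. Give each side of the underlying triangle or square a *parity condition*. On one side the first bits of the endpoints must differ, and on all other sides they must agree.

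On a single side, $F_e$ is the parity condition. On a doubled side, the two relations are:

- the parity condition holds, or the second bits agree;
- the parity condition holds, or the second bits differ.

Their conjunction is the parity condition, which proves (a).

For each $w$, we exempt one side that does not contain $w$. In $\Delta_2$ it is the opposite side, and in $\square_2$ it is the single side not containing $w$. Let $\Pi_w$ consist of the colorings that satisfy the parity conditions of all other sides. These sides form a path, which proves (b).

For (c), note that $\pi$ satisfies the parity condition of the side $ww'$. If this side is single, then $\Pi_w=\Pi_{w'}$ and we take $\pi'=\pi$. If it is doubled, use (b) to choose $\pi'\in\Pi_w$ with $\pi'_u=\pi_u$. For $u=w$ this already satisfies $F_e$. For $u\ne w$, reset the second bit of $\pi'_w$ so that it does. This keeps $\pi'$ in $\Pi_w$. $\square$

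### D.2 Discarding exceptional matches

Let $r=\lceil 2000\ln N\rceil$. A *sunflower* is a set of $r+1$ tuples in $[N]^W$ that agree on a set of at most one coordinate, called the *kernel*, and are pairwise different in every other coordinate.

**Lemma D.2.** A set of tuples that contains no sunflower has at most $12r^2N^{|W|-2}$ members.

*Proof.* A maximal subfamily whose members are pairwise different in every coordinate has at most $r$ members. Hence there are at most $4r$ coordinate–value pairs such that every tuple contains one of them.

Among the tuples containing a given pair, take a maximal subfamily whose members are pairwise different in all other coordinates. It also has at most $r$ members, so each of these tuples contains one of at most $3r$ further pairs. Fixing two coordinates leaves $N^{|W|-2}$ tuples. $\square$

We define sets $[N]^W=K_0\supseteq K_1\supseteq\cdots$, one for each step. At a pointwise step, $K_t=K_{t-1}$.

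Suppose step $t$ projects $\mathbf v_s$. Call a channel $(y,z)$ *crossing* if $\beta(y)\ne\beta(z)$. A tuple $\kappa\in K_{t-1}$ is *supported* on this channel if it belongs to a sunflower contained in $K_{t-1}$ within which it minimizes

$$\mathrm{val}(\kappa)=\mathbf v_s^\kappa(y,\kappa_{\beta(y)}).$$

Let $K_t$ consist of the tuples supported on every crossing channel of step $t$. For each such tuple and channel, fix one witnessing sunflower.

The tuples that are unsupported on a given channel contain no sunflower, since its member of least value would be supported. By Lemma D.2, the total number of discarded tuples is at most

$$12r^2\,|q|\,T\,N^{|W|-2}.\tag{1}$$

### D.3 A graph that imitates the remaining matches

We may assume $T\le N^2$. Choose $\chi:W\times[N]\to C$ uniformly at random, and write $\chi(\kappa)=(\chi(w,\kappa_w))_{w\in W}$. For an edge $e$ from $w$ to $w'$, put

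$$E_e=\{(i,j):(\chi(w,i),\chi(w',j))\in F_e\}.$$

By (a), this instance has no solution. The sets $K_t$ and the fixed sunflowers do not depend on $\chi$.

**Lemma D.3.** For large $N$, some $\chi$ has both of the following properties.

1. For each $w$, every color occurs at least $N/8$ times on $\{w\}\times[N]$.
2. Let $(y,z)$ be a crossing channel of step $t$, with $w=\beta(y)$ and $w'=\beta(z)$. Let $\kappa\in K_t$ satisfy $\chi(\kappa)\in\Pi_{w'}$. Then the fixed sunflower contains a tuple $\kappa'$ with $\chi(\kappa')\in\Pi_w$ such that this channel has an edge from $(y,\kappa'_w)$ to $(z,\kappa_{w'})$ in $\mathcal G(E)$.

*Proof.* The first property holds with probability $1-o(1)$.

For the second, fix the step, the channel and $\kappa$, and condition on $\chi(\kappa)=\pi\in\Pi_{w'}$. Let $u$ be the kernel coordinate, or any coordinate if the kernel is empty. Choose $\pi'\in\Pi_w$ with $\pi'_u=\pi_u$, using (c) for a main atom and (b) for a spare atom. Any member $\kappa'$ of the sunflower with $\chi(\kappa')=\pi'$ meets the requirements.

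Outside the kernel, the other $r$ members use arguments of $\chi$ that differ from each other and from those of $\kappa$. So they receive the coloring $\pi'$ independently, each with probability at least $4^{-4}$. The probability that none does is at most $e^{-r/256}\le N^{-7}$. There are at most $T|q|N^4\le|q|N^6$ choices of step, channel and tuple, so a union bound finishes the proof. $\square$

Fix such a $\chi$, and let $\mathbf v_t$ denote the vectors of the run on $\mathcal G(E)$.

**Lemma D.4.** Let $\kappa\in K_t$, and let $z$ be a variable with $\chi(\kappa)\in\Pi_{\beta(z)}$. Then, for all $s\le t$,

$$\mathbf v_s(z,\kappa_{\beta(z)})\ \ge\ \mathbf v^\kappa_s(z,\kappa_{\beta(z)}).$$

*Proof.* We use induction on $t$. Since $K_t\subseteq K_{t-1}$, only the newest vector needs checking. For a pointwise step the claim follows from monotonicity.

Suppose step $t$ projects $\mathbf v_s$. In $\mathcal G_\kappa$, each channel $(y,z)$ contributes the single term $\mathbf v_s^\kappa(y,\kappa_w)$, where $w=\beta(y)$. It suffices to find a term at least as large on the same channel in $\mathcal G(E)$.

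If the channel is not crossing, it comes from a tree atom or a spare atom, because $M$ has no loops. The same edge is then present in $\mathcal G(E)$, and the induction hypothesis applies to $\kappa$ and $y$.

If the channel is crossing, take $\kappa'\in K_{t-1}$ from Lemma D.3. The induction hypothesis applies to $\kappa'$ and $y$, and $\kappa$ minimizes $\mathrm{val}$ within its sunflower. So the channel contributes the term

$$\mathbf v_s(y,\kappa'_w)\ \ge\ \mathbf v_s^{\kappa'}(y,\kappa'_w)\ \ge\ \mathbf v_s^\kappa(y,\kappa_w).\qquad\square$$

**Completing the proof of Theorem 3.1.** Let $i$ be an index rejected on $\mathcal G(E)$. By (b), some $\pi\in\Pi_{w_0}$ has $\pi_{w_0}=\chi(w_0,i)$. At least $(N/8)^{|W|-1}$ tuples satisfy $\kappa_{w_0}=i$ and $\chi(\kappa)=\pi$.

All these tuples were discarded. Otherwise Lemma D.4 and safety on $\mathcal G_\kappa$ would force the plan to return $(x,i)$. At least $\delta N$ indices are rejected, so (1) gives

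$$\delta N\,(N/8)^{|W|-1}\ \le\ 12r^2|q|\,T\,N^{|W|-2}.$$

Hence $T=\Omega(N^2/r^2)=\Omega(n^2/\log^2 n)$. Together with Appendices A and C, this proves the theorem. $\square$

## E Superlinear lower bounds for Boolean plans

We turn the plan into a deterministic communication protocol. Divide $W$ among several players. Each player knows $E_e$ for the edges incident with its share, and maintains all values at the entities $(y,i)$ with $\beta(y)$ in its share.

Pointwise steps and channels within one share need no communication. For a channel $(y,z)$ between two shares, the sender writes a message on a common blackboard. The message must tell the receiver which entities $(z,j)$ obtain a $1$ through that channel. One bit suffices for a spare atom. Suppose that $\lambda\ge1$ bits suffice for a main atom. At the end, the owner of $w_0$ writes the set $Y\subseteq X$ of rejected indices. With messages padded to fixed lengths, there are at most

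$$2^{|q|\lambda T+N}\tag{2}$$

transcripts.

An input produces a given transcript exactly when each player's messages are consistent with that player's knowledge and the earlier messages. The indicator of these inputs is therefore a product of $0/1$ functions, one per player, each depending only on what that player knows.

### E.1 The patterns $\square_2$ and $K_4$

Name the vertices $w_0,w_1,w_2,w_3$ so that $w_0w_1$ and $w_2w_3$ are single edges. In $\square_2$, let the doubled sides be $w_0w_2$ and $w_1w_3$. Alice owns $w_0,w_1$ and Bob owns $w_2,w_3$. We fix the four relations between their shares, and let $J$ be the set of tuples that satisfy these four.

▷ *$M=\square_2$.* On each doubled side use the relations $\le$ and $\ge$. Then $J=\{(i,j,i,j):i,j\in[N]\}$. The image of a nonempty set under either relation is determined by its least or greatest element. So $\lambda=\lceil\log_2(N+1)\rceil$ suffices.

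▷ *$M=K_4$.* Identify $[N]$ with $[\sqrt N]^2$. Let each of the four relations equate one coordinate of its two endpoints, in such a way that

$$J=\bigl\{\bigl((j_1,j_2),(j_3,j_4),(j_1,j_3),(j_2,j_4)\bigr):j_1,\dots,j_4\in[\sqrt N]\bigr\}.$$

The image of a set is determined by the values it takes in one coordinate. So $\lambda=\sqrt N$ suffices.

In both cases, $J$ projects bijectively onto $[N]^2$ in its first two entries, and also in its last two. Give Alice a set $A\subseteq J$ and Bob a set $B\subseteq J$, and use their respective projections as the relations on $w_0w_1$ and $w_2w_3$. The set of solutions is then $A\cap B$.

Each input $(A,J\setminus A)$ has no solution, so its transcript ends with a set $Y$ of size at least $\delta N$. Suppose $A$ and $A'$ give the same transcript. By the product property, the inputs $(A,J\setminus A')$ and $(A',J\setminus A)$ give it too. By safety and Lemma B.1, the sets $A$ and $A'$ then agree on all $|Y|N$ tuples of $J$ whose first entry lies in $Y$.

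Each transcript therefore arises from at most $2^{(1-\delta)N^2}$ of the $2^{N^2}$ sets $A$. By (2),

$$|q|\lambda T+N\ \ge\ \delta N^2.$$

This gives $T=\Omega(n^2/\log n)$ for $\square_2$ and $T=\Omega(n^{3/2})$ for $K_4$.

### E.2 The pattern $\Delta_2$

There are three players, one for each of $w_0,w_1,w_2$. Write $N=3m$ and take $X=[m]$.

▷ *Short messages.* Let $h=\lceil2\log_2N\rceil+1$. There is a relation $Z\subseteq[N]^2$ such that both $Z$ and its complement $\overline Z$ meet every product of two $h$-element sets. Indeed, a uniformly random relation fails with probability at most $2N^{2h}2^{-h^2}<1$.

To impose a relation $D$ on a doubled side, we give its two edges the relations $D\cup Z$ and $D\cup\overline Z$. Their intersection is $D$, and the players at both endpoints know them.

If fewer than $h$ of the sending entities have value $1$, the sender lists them. Otherwise fewer than $h$ of the receiving entities obtain $0$, and the sender lists those. So $\lambda=O(\log^2N)$ suffices, whatever $D$ is.

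▷ *The instances.* By Behrend (1946), there is a set $B\subseteq[m]$ of size at least $m/2^{O(\sqrt{\log m})}$ in which $s_1+s_2=2s_3$ implies $s_1=s_2=s_3$. Consider the triples

$$(i,\ i+s,\ i+2s),\qquad i\in[m],\ s\in B.$$

Any two entries, in known positions, determine such a triple.

Let $\ell=512$ and $g=\lfloor|B|/\ell^2\rfloor$. For each $i$, form $g$ disjoint $\ell\times\ell$ arrays of triples with first entry $i$. An input specifies, for each array $\gamma$, a row $\rho_\gamma$, a column $\sigma_\gamma$, and a matrix $\zeta_\gamma\in\{0,1\}^{\ell\times\ell}$. We impose three relations:

- on $w_0w_1$, the corresponding pairs of all triples in selected rows;
- on $w_0w_2$, the corresponding pairs of all triples in selected columns;
- on $w_1w_2$, the corresponding pairs of all triples whose matrix entry is $1$.

The three players know $(\rho,\sigma)$, $(\rho,\zeta)$ and $(\sigma,\zeta)$, respectively.

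If $(a,b,c)$ is a solution, then $b-a$, $c-b$ and $(c-a)/2$ all lie in $B$, so they are equal. Its three pairs thus come from the same triple. Consequently, a solution with first entry $i$ exists exactly when $\zeta_\gamma(\rho_\gamma,\sigma_\gamma)=1$ for some array $\gamma$ of $i$.

▷ *Counting transcripts.* Let $\mathcal U$ be the set of inputs without solutions. Fix a transcript that arises from an input in $\mathcal U$, and let $Y$ be its set of rejected indices. Let $I$ be the set of arrays of the indices in $Y$, so that $|I|\ge\delta mg$.

Fix the input outside $I$ in any way compatible with $\mathcal U$, and choose the input on $I$ uniformly. The result lies in $\mathcal U$ with probability exactly $2^{-|I|}$. Let $P$ be the probability that it produces our transcript. The indicator of this event has the form $f_0(\rho,\sigma)f_1(\rho,\zeta)f_2(\sigma,\zeta)$. Put

$$\psi(\rho,\sigma,\zeta)=\prod_{\gamma\in I}(-1)^{\zeta_\gamma(\rho_\gamma,\sigma_\gamma)}.$$

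By safety, $\psi=1$ whenever the transcript occurs. Hence $P=\mathbb E[\psi f_0f_1f_2]$.

Let $\rho',\sigma'$ be independent copies of $\rho,\sigma$. Cauchy–Schwarz over $(\sigma,\zeta)$ gives $P^2\le\mathbb E_{\sigma,\zeta}\bigl(\mathbb E_\rho\,\psi f_0f_1\bigr)^2$. Expanding the square and applying Cauchy–Schwarz over $(\rho,\rho',\zeta)$ removes $f_1$. Since $f_0$ does not depend on $\zeta$, we obtain

$$P^4\ \le\ \mathbb E_{\rho,\rho',\sigma,\sigma'}\Bigl|\,\mathbb E_\zeta\ \psi(\rho,\sigma,\zeta)\,\psi(\rho',\sigma,\zeta)\,\psi(\rho,\sigma',\zeta)\,\psi(\rho',\sigma',\zeta)\Bigr|.$$

The inner expectation vanishes if some $\gamma\in I$ has both $\rho_\gamma\ne\rho'_\gamma$ and $\sigma_\gamma\ne\sigma'_\gamma$. Therefore $P^4\le(2/\ell)^{|I|}=256^{-|I|}$, that is, $P\le4^{-|I|}$.

This holds for every way of fixing the input outside $I$. So each transcript accounts for at most a fraction $2^{-|I|}\le2^{-\delta mg}$ of $\mathcal U$. By (2),

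$$|q|\lambda T+N\ \ge\ \delta mg\ \ge\ N^2/2^{O(\sqrt{\log N})}.$$

As $\lambda=O(\log^2N)$, we conclude that $T\ge n^2/2^{O(\sqrt{\log n})}$.

**Completing the proof of Theorem 3.2.** Appendices A and C give the constant and linear cases. By Proposition 3.1, a hard block yields one of the three minors, each of which forces cost $\Omega(n^{3/2})$. A hard block that is not a subdivision of $K_4$ yields $\square_2$ or $\Delta_2$, each of which forces cost at least $n^2/2^{O(\sqrt{\log n})}$. $\square$
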